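\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{M}}
\newtheorem{THEO}{Theorem}
\newtheorem{DEFI}{Definition}
\newtheorem{LEMM}{Lemma}
\newtheorem{PROP}{Proposition}
\newtheorem{CORO}{Corollary}

\begin{document}

\title{\LARGE\bf Sampling of Pulse Streams: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive sensing replaces a structured signal by a few random linear measurements. A \emph{pulse stream} is the convolution of an $S$-sparse spike stream with an unknown $F$-sparse pulse. It may have $SF$ nonzero entries, yet the sampling theorem of Hegde and Baraniuk asserts that the number of measurements needed to preserve distances between pulse streams grows only with $S+F$. We give a short, self-contained proof. First, we write the measurement error as a quartic polynomial in $2(S+F)$ variables and count the monomials in a high power of it. Second, we bound that power at all points at once by a single application of the Cauchy--Schwarz inequality, adapting an argument of Lata{\l}a and Nayar. No net, norming set, chaining or algebraic geometry is needed, and a logarithmic factor in the original bound disappears. The dependence on the distortion $\delta$ is $\delta^{-2}$. We show that this is necessary, so the prefactor $\delta^{-1}$ printed in the original statement has to be corrected.
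\end{abstract}

\section{Introduction}

A random matrix with few rows nearly preserves the length of any one vector. Compressive sensing (CS) needs more: a single matrix must work for every signal in a model. The usual way to bridge the gap is to approximate the model by a finite net, take a union bound over the net, and control the approximation error~\cite{bddw}. For sparse signals this is easy, because the model is a finite union of subspaces.

Neuronal recordings and images of star fields call for a different model, in which one unknown pulse is repeated at several unknown locations. Hegde and Baraniuk~\cite{hb} introduced such a model to CS. Suppose that the spike stream has one of $L_S$ supports of size $S$, and the pulse has one of $L_F$ supports of size $F$. Their main result \cite[Theorem~1]{hb} states that on the order of
\begin{equation}
\frac{1}{\delta}\left((S+F)\ln\frac{1}{\delta}+\ln(L_SL_F)+t\right)
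\label{eq:printed}
\end{equation}
subgaussian measurements preserve all squared distances between pulse streams up to a factor $1\pm\delta$, with probability at least $1-e^{-t}$. Their argument uses a net. As Walk and Jung observed~\cite{wj}, the passage from the net to the whole model relies on a linear structure that pulse streams lack. General embedding theorems of Zhang and Kileel~\cite{zk1,zk2} do apply to the model, but they use algebraic geometry and lose a logarithmic factor.

Does the model have to be discretized at all? In this paper we show that it does not. We prove that on the order of
\[
\frac{1}{\delta^{2}}\bigl(S+F+\ln(L_SL_F)+t\bigr)
\]
measurements suffice, for arbitrary supports, overlapping pulses and all pairs of signals. Beyond the standard estimate for one fixed vector, the proof consists of a count of monomials, the Cauchy--Schwarz inequality and Markov's inequality. The change from $\delta^{-1}$ to $\delta^{-2}$ is forced: with a constant independent of $\delta$, the bound (\ref{eq:printed}) fails even for one pair of signals.

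Section~\ref{sec:back} fixes notation and recalls the estimate for one vector. Section~\ref{sec:model} describes the signal model, and Section~\ref{sec:samp} states the results. Section~\ref{sec:conc} compares the argument with earlier work. The main proof is in Appendix~\ref{app:main}, and two routine calculations follow in Appendices~\ref{app:one} and~\ref{app:lower}.

\section{Background on Compressive Sensing}
\label{sec:back}

\subsection{Sparse signal models}

A \emph{canonical subspace} of $\R^N$ is one spanned by standard basis vectors. A \emph{structured sparsity model} $\A_K$ is a union of $L_K\ge1$ canonical subspaces of dimension $K\ge 1$~\cite{modelcs}. Necessarily $L_K\le\binom{N}{K}\le(eN/K)^K$. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Random linear measurements}

We use the standard normalization, under which $\E\|\Phi v\|^2=\|v\|^2$.

\begin{DEFI}
An $M\times N$ matrix $\Phi=M^{-1/2}(\xi_{ij})$ is \emph{subgaussian} with parameter $\kappa\ge1$ if the $\xi_{ij}$ are independent, have mean $0$ and variance $1$, and satisfy $\E e^{\lambda\xi_{ij}}\le e^{\kappa^2\lambda^2/2}$ for all $\lambda\in\R$.
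\end{DEFI}

Gaussian and random sign matrices have $\kappa=1$. The action of $\Phi$ on one vector is described by Bernstein's inequality~\cite[Ch.~2]{vershynin}, which we use in moment form.

\begin{LEMM}
\label{lem:one}
Let $\Phi$ be subgaussian with parameter $\kappa$, and let $C_0=165$. For each fixed $v\in\R^N$ and each integer $1\le k\le M$,
\[
\E\left[\bigl(\|\Phi v\|^2-\|v\|^2\bigr)^{2k}\right]\le\left(\frac{C_0\kappa^4k}{M}\right)^{k}\|v\|^{4k}.
\]
\end{LEMM}

For completeness, Appendix~\ref{app:one} contains the textbook calculation.

\section{Signal Models for Pulse Streams}
\label{sec:model}

\begin{DEFI}
\label{def:model}
Let $\A_S,\A_F\subset\R^N$ be structured sparsity models, and let $\ast$ denote circular convolution. The associated \emph{pulse stream model}~\cite{hb} is
\[
\A^z_{S,F}=\{x\ast h:\ x\in\A_S,\ h\in\A_F\}.
\]
\end{DEFI}

Two features of this set explain our approach.

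\subsubsection{Cancellation}
Let $N>2m$, and let $x$ and $h$ be the coefficient vectors of $(1+s)^m$ and $(1-s)^m$. Then $x\ast h$ is the coefficient vector of $(1-s^2)^m$, and
\[
\frac{\|x\ast h\|}{\|x\|\,\|h\|}=\binom{2m}{m}^{-1/2}
\]
is exponentially small. A difference $x_1\ast h_1-x_2\ast h_2$ can be arbitrarily small compared with its terms. Thus a small relative error in the factors need not give a small relative error in the signal. This is the obstacle to building a net for the model out of nets for $\A_S$ and $\A_F$.

\subsubsection{Polynomial structure}
Once the four supports are fixed, $x_1\ast h_1-x_2\ast h_2$ is a homogeneous quadratic function of $2(S+F)$ real variables. This is the only property of convolution that we need. The sampling theorem therefore also holds for images, and indeed for any bilinear map in place of $\ast$.

\section{Sampling Theorems for Pulse Streams}
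\label{sec:samp}

\subsection{General pulse streams}

The number of measurements is governed by the number of variables just counted, together with the cost of naming the supports.

\begin{THEO}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\A^z_{S,F}$ be as in Definition~\ref{def:model}, let $0<\delta<1$ and $t>0$, and let $\Phi$ be an $M\times N$ subgaussian matrix with parameter $\kappa$. If
\begin{equation}
M\ge\frac{C\kappa^4}{\delta^2}\bigl(S+F+\ln(L_SL_F)+t\bigr),
\label{eq:M}
\end{equation}
then, with probability at least $1-e^{-t}$, all $z_1,z_2\in\A^z_{S,F}$ satisfy
\begin{equation}
(1-\delta)\|z_1-z_2\|^2\le\|\Phi z_1-\Phi z_2\|^2\le(1+\delta)\|z_1-z_2\|^2.
\label{eq:rip}
\end{equation}
\end{THEO}

Appendix~\ref{app:main} gives the proof, with $C=96eC_0$; we have not optimized this constant. For fixed $\delta$, $t$ and $\kappa$, the theorem shows that $\mathcal{O}(S\ln(eN/S)+F\ln(eN/F))$ measurements suffice when all supports are allowed, and $\mathcal{O}(S+F)$ when the supports are known.

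\subsection{Dependence on the distortion}

If the constant implicit in (\ref{eq:printed}) may depend on $\delta$, then Theorem~\ref{thm:main} implies \cite[Theorem~1]{hb} as printed. If it may not, then the printed statement is false, because (\ref{eq:printed}) is $o(\delta^{-2})$ as $\delta\to0$.

\begin{PROP}
\label{prop:lower}
Fix a pulse stream model with $S\ge2$, and let the $\xi_{ij}$ be i.i.d.\ with any fixed subgaussian law of mean $0$ and variance $1$. If $M\to\infty$ and $\delta^2M\to0$, then the probability that (\ref{eq:rip}) holds for all $z_1,z_2\in\A^z_{S,F}$ tends to $0$.
\end{PROP}

This follows from the central limit theorem; see Appendix~\ref{app:lower}. The correction is consistent with \cite[Appendix~A]{hb}. The failure probability there contains the factor $e^{-c_0(\delta/2)M}$, and the concentration exponent $c_0(\delta/2)$ of~\cite{bddw} is of order $\delta^2$. The bound at which that appendix aims is therefore of order
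\[
\frac{1}{\delta^2}\left((S+F)\ln\frac{3}{\delta}+\ln(L_SL_F)+t\right).
\]
Theorem~\ref{thm:main} proves this bound and removes the factor $\ln(3/\delta)$.

\subsection{Extension: Polynomial images}

Changing only the count of monomials gives a statement for maps of any degree.

\begin{CORO}
\label{cor:poly}
Let $w:\R^d\to\R^N$ be a polynomial map of degree at most $q$, where $d,q\ge1$. Let $C,\delta,t,\Phi$ be as in Theorem~\ref{thm:main}. If $M\ge C\kappa^4\delta^{-2}(d\ln(3q)+t)$, then, with probability at least $1-e^{-t}$,
\[
\bigl|\,\|\Phi w(u)\|^2-\|w(u)\|^2\bigr|\le\delta\|w(u)\|^2\qquad\text{for all }u\in\R^d.
\]
\end{CORO}

The count is given at the end of Appendix~\ref{app:main}.

\section{Discussion and Conclusions}
\label{sec:conc}

We have proved the pulse stream sampling theorem without approximating any signal by another. The error at each signal is compared with its own moment at the same signal. The resulting bound is automatically a relative one, so the cancellation described in Section~\ref{sec:model} plays no role. The result concerns sampling only; it does not supply an efficient recovery algorithm for overlapping pulses.

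The net method of~\cite{bddw,hb} was developed for bilinear maps by Walk and Jung~\cite{wj,jw}. Their theorems assume two-sided norm bounds that limit cancellation, and the constants in those bounds enter the number of measurements. General sparse circular convolutions are left open in~\cite{wj}. Theorem~\ref{thm:main} needs no such assumption.

The closest results that we know are those of Zhang and Kileel. In~\cite{zk1} they bound covering numbers of polynomial images by a slicing argument and the Petrovskii--Oleinik--Milnor--Thom theorem, and then apply Dudley's integral. Their later proof \cite[Theorem~2.7]{zk2} is more direct. It passes to the Zariski closure of the normalized image, bounds its degree by B\'ezout's theorem, and takes a union bound over a norming set. That set comes from a theorem of Altschuler and Parrilo~\cite[Proposition~4.4]{ap}, which combines a bound on Hilbert functions, Fekete points, and a passage to powers inspired by~\cite{bbcl}. Our proof shares the idea of taking a power and counting dimensions. However, it constructs no variety and selects no points, and it replaces this chain of results by the elementary Lemma~\ref{lem:cs} below. It also gives a better bound: \cite[Example~2.9]{zk2} has a term of order $d\ln(3dq)$ where Corollary~\ref{cor:poly} has $d\ln(3q)$. For pulse streams that term is $(S+F)\ln(S+F)$, which does not give the bound of~\cite{hb} when $L_SL_F$ is small.

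The closest method is due to Lata{\l}a and Nayar~\cite{ln}, who compare weak and strong moments of random vectors and who credit a proof of the Welch bound as their inspiration. Lemma~\ref{lem:cs} is a standard fact, and is the pointwise form of their Proposition~6(a). Applying it to $k$th powers is the idea of their Proposition~6(b). Their theorem concerns linear forms. Applied directly to the measurement error, it would involve the number of random coefficients of that error, which can be of order $(SF)^2$. What we add is to count monomials in the $2(S+F)$ signal parameters instead, and to observe that this alone yields the sampling theorem.

\appendices

\section{}
\label{app:main}

This appendix establishes Theorem~\ref{thm:main}. We first show that all members of a finite-dimensional space of random variables are controlled by one random variable with small mean. We then apply this to a power of the measurement error, and finish with a union bound over the supports.

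\begin{LEMM}
\label{lem:cs}
Let $g(u)=\sum_{j=1}^D A_j\,p_j(u)$, where the $p_j$ are deterministic real functions on $\R^d$ and the $A_j$ are square-integrable real random variables. There is a random variable $R\ge0$ with $\E R\le D$ such that, almost surely,
\[
g(u)^2\le R\cdot\E\bigl[g(u)^2\bigr]\qquad\text{for all }u\in\R^d.
\]
\end{LEMM}

\begin{IEEEproof}
Let $Y_1,\dots,Y_r$, with $r\le D$, be an orthonormal basis of the span of the $A_j$ for the inner product $\E[XY]$. Expand each of the finitely many $A_j$ in this basis. Outside a single null set, we obtain $g(u)=\sum_{l}b_l(u)Y_l$ for all $u$, with deterministic $b_l(u)$. Orthonormality gives $\E[g(u)^2]=\sum_l b_l(u)^2$. The claim is now the Cauchy--Schwarz inequality with $R=\sum_l Y_l^2$, which has mean $r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put
\[
d=2(S+F),\qquad k=\lceil d+2\ln(L_SL_F)+t\rceil .
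\]
Then $d\le k\le3(S+F+\ln(L_SL_F)+t)$. With $C=96eC_0$, assumption (\ref{eq:M}) gives
\begin{equation}
\frac{C_0\kappa^4k}{M}\le\frac{\delta^2}{32e},
\label{eq:k}
\end{equation}
and in particular $k\le M$.

Fix canonical subspaces $\Omega_1,\Omega_2$ from the $L_S$ that make up $\A_S$, and $\Lambda_1,\Lambda_2$ from the $L_F$ that make up $\A_F$. For $u=(x_1,h_1,x_2,h_2)\in\Omega_1\times\Lambda_1\times\Omega_2\times\Lambda_2\cong\R^d$, let
\[
w(u)=x_1\ast h_1-x_2\ast h_2,\qquad f(u)=\|\Phi w(u)\|^2-\|w(u)\|^2 .
\]
The error $f$ is a homogeneous quartic polynomial in $u$. Hence $f^k$ is a linear combination of at most
\[
\binom{4k+d-1}{4k}\le2^{4k+d}\le32^k
\]
monomials. Its coefficients are polynomials in the entries of $\Phi$, so they are square-integrable.

Apply Lemma~\ref{lem:cs} to $g=f^k$, and then use Lemma~\ref{lem:one} and (\ref{eq:k}). We obtain $R\ge0$ with $\E R\le32^k$ such that, almost surely, for all $u$,
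\[
f(u)^{2k}\le R\cdot\E\bigl[f(u)^{2k}\bigr]\le\frac{R}{(32e)^k}\,\bigl(\delta\|w(u)\|^2\bigr)^{2k}.
\]
By Markov's inequality, $R\le(32e)^k$ with probability at least $1-e^{-k}$. Therefore, with at least this probability, $|f(u)|\le\delta\|w(u)\|^2$ for all $u$. This is (\ref{eq:rip}) for $z_1=x_1\ast h_1$ and $z_2=x_2\ast h_2$.

Every pair $z_1,z_2\in\A^z_{S,F}$ arises from one of the $(L_SL_F)^2$ choices of subspaces. The total failure probability is thus at most $(L_SL_F)^2e^{-k}\le e^{-t}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:poly}]
Define $f$ from $w$ as above, and take $k=\lceil d\ln(3q)+t\rceil$. Then $d\le k\le3(d\ln(3q)+t)$, so (\ref{eq:k}) holds. Since $f^k$ has degree at most $2qk$, its number of monomials is at most
\[
\binom{2qk+d}{d}\le\left(\frac{3eqk}{d}\right)^{d}\le(3q)^de^{k}\le e^{2k}\le32^k,
\]
where we used $ek/d\le e^{k/d}$. The argument above gives the conclusion with failure probability at most $e^{-k}\le e^{-t}$.
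\end{IEEEproof}

\section{}
\label{app:one}

Here we verify Lemma~\ref{lem:one}. By homogeneity, assume $\|v\|=1$. Let
\[
W_i=\sum_j\xi_{ij}v_j,\qquad Z_i=W_i^2-1,\qquad T=\sum_{i=1}^M Z_i,\qquad b=2\kappa^2 .
\]
The $Z_i$ are independent with mean $0$, and $\|\Phi v\|^2-1=T/M$.

Independence gives $\E e^{\lambda W_i}\le e^{\kappa^2\lambda^2/2}$, so $\Prob(W_i^2>s)\le2e^{-s/b}$ for $s\ge0$ by Chernoff's bound. Integrating, $\E W_i^{2m}\le2\,m!\,b^m$ for each integer $m\ge1$. Hence $\E|Z_i|^m\le\E W_i^{2m}+1\le3\,m!\,b^m$. For $|\lambda|\le1/(4b)$ it follows that
\[
\E e^{\lambda Z_i}\le1+3\sum_{m\ge2}(b|\lambda|)^m\le1+4b^2\lambda^2,
\qquad\text{so}\qquad
\E\cosh(\lambda T)\le e^{4b^2\lambda^2M}.
\]
Take $\lambda=\sqrt{k/M}/(4b)$, which is allowed because $k\le M$. Using $y^{2k}\le(2k)!\cosh y$ and $(2k)!\le(2k^2)^k$, we conclude that
\[
\E\bigl[(T/M)^{2k}\bigr]\le\frac{(2k)!\,e^{k/4}}{(\lambda M)^{2k}}\le\left(\frac{128\,e^{1/4}\kappa^4k}{M}\right)^k .
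\]
Since $128\,e^{1/4}<165$, the lemma follows.

\section{}
\label{app:lower}

It remains to prove Proposition~\ref{prop:lower}. Let $h$ be a standard basis vector in $\A_F$. Let $x=(e_a+e_{a'})/\sqrt2$, where $e_a\ne e_{a'}$ are standard basis vectors in one of the subspaces of $\A_S$. Both $z_1=x\ast h$ and $z_2=0$ belong to the model, and $z_1$ is a circular shift of $x$.

Thus $\|\Phi z_1\|^2$ is the average of $M$ independent copies of $W^2$, where $W=(\xi_{11}+\xi_{12})/\sqrt2$. We have $\E W^2=1$ and $\E W^4=(\E\xi_{11}^4+3)/2\ge2$, so $W^2$ has finite, positive variance. By the central limit theorem, $\sqrt M(\|\Phi z_1\|^2-1)$ converges in distribution to a nondegenerate Gaussian. Inequality (\ref{eq:rip}) requires this variable to lie in $[-\delta\sqrt M,\delta\sqrt M]$. Since $\delta\sqrt M\to0$, the probability of that event tends to $0$.

\end{document}
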